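# A Short Proof of the Risk Expansion for Kernel Estimates of Time-Varying Coefficients With Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the kernel estimate of $\beta(t)$ in the model $Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij})$, with independent subjects and i.i.d. measurement times. Hoover, Rice, Wu and Yang (1996) expanded the bias and mean squared error of the linearized estimate and gave a criterion for that error to vanish. We prove their theorem by writing the risk as the expected inner product of two observations drawn at random from the sample. This makes the risk an exact weighted average of three numbers that do not involve the sample sizes, and only a limit in the bandwidth remains.

The printed statement needs repair. We correct a misprint and supply conditions that the original proof uses tacitly: continuous second moments and locally bounded fourth covariate moments at $t$, and a tail bound that is then automatic for compactly supported kernels. The necessity half of the criterion also requires a nonzero loss and a nonzero limiting within-subject covariance. Examples show that none of these conditions can be deleted.

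*Key words and phrases:* Varying-coefficient models; Kernel estimates; Mean squared error; Cluster sampling; Longitudinal data.

## 1 Introduction

In a longitudinal study, each of $n$ independent subjects is measured on several occasions, and the measurements of one subject are usually correlated. Write $(Y_{ij},X_{ij},t_{ij})$, $j=1,\ldots,n_i$, for the outcome, the covariate vector in $R^{k+1}$ and the time at the $j$th visit of subject $i$, and put $N=\sum_i n_i$. The time-varying coefficient model is

$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij}), \tag{1.1}$$

with $\beta(\cdot)$ an unknown smooth curve and $\epsilon_i(\cdot)$ a centered error process.

Hart and Wehrly (1986) studied kernel smoothing of repeated measurements without covariates, and Hastie and Tibshirani (1993) studied varying coefficients with independent data. Hoover, Rice, Wu and Yang (1996), hereafter HRWY, treated (1.1). Their Theorem 1 splits a modified mean squared error of the kernel estimate into terms for bias, within-subject covariance and variance. It also asserts that this error vanishes exactly when $\max_i n_i/N\to0$. The proof has three parts: an asymptotic lemma for arrays with four indices, a coordinatewise expansion involving fourth moments, and a blocking argument for the last assertion. All our references to HRWY are to the 1996 report rather than the 1998 journal version.

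Related results were later obtained by Wu, Chiang and Hoover (1998) for confidence regions, by Wu and Chiang (2000) for time-independent covariates, and by Chen and Yao (2017) for a mixed-effects model. Zhang and Wang (2016) treated local linear estimates of a mean function under general weights. Shimizu (2024) derived conditional variances under cluster sampling, with cluster sizes restricted in terms of the bandwidth. The closest calculation we know is equation (9) of Patilea and Saidi (2026), an exact variance formula for a series estimate without covariates, found by treating signal and noise separately.

The proof given here computes the risk exactly before making any approximation, and it keeps signal and noise in a single residual. The sample sizes then enter only through three probabilities. The asymptotic lemma of HRWY is not needed, one mean-square bound replaces the coordinatewise expansion, and the inequality $(\max_i p_i)^2\le\sum_i p_i^2\le\max_i p_i$ for a probability vector replaces the blocking argument. No growth condition is placed on the $n_i$.

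The ingredients are classical. Sorting pairs of observations into three types is done by HRWY and underlies the design effect of Kish (1965). Reading $\sum_i p_i^2$ as the chance that two draws fall in the same group is familiar from Simpson (1949), and the kernel limits are of the type used by Parzen (1962).

Read literally, the theorem of HRWY is false, so we prove it in corrected form. We remove a duplicated factor $N^{-2}$ and state the continuity, moment and tail conditions that their argument relies on (A7 and A8 below). We also restrict the "only if" assertion to a nonzero loss and a nonzero limiting covariance.

Section 2 defines the estimate, and Section 3 states the assumptions and results. Section 4 gives counterexamples to the uncorrected statement and two extensions. The proofs, which use none of the results cited above, are in Section 5.

## 2 Estimation by Kernel Smoothing

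### 2.1 Preliminary

Let $X(\cdot)$ and $\epsilon(\cdot)$ be the covariate and error processes of a generic subject, and let $Y(s)=X^T(s)\beta(s)+\epsilon(s)$. The $n_i\ge1$ are nonrandom and may depend on $n$. The times $t_{ij}$ are i.i.d. with density $f$. Given the times, the subjects are independent, and the data $(X_{ij},Y_{ij})_j$ of subject $i$ have the law of $(X(t_{ij}),Y(t_{ij}))_j$. Moments of the processes are taken to be measurable functions of time.

Write $|\cdot|$ for the Euclidean norm and

$$\rho(s)=E[X(s)X^T(s)],\qquad \sigma^2(s)=E[\epsilon^2(s)].$$

Fix the point of estimation $t$. The residual left at time $s$ by the coefficient $\beta(t)$ enters through

$$\xi(s)=X(s)\{Y(s)-X^T(s)\beta(t)\}=X(s)\epsilon(s)+X(s)X^T(s)\{\beta(s)-\beta(t)\}. \tag{2.1}$$

### 2.2 Kernel Estimates

For a kernel $K$ and a bandwidth $h>0$, put $K_{ij}=h^{-1}K((t-t_{ij})/h)$. The estimate $\hat\beta(t)$ solves the weighted normal equations $\sum_{i,j}K_{ij}X_{ij}\{Y_{ij}-X_{ij}^T\hat\beta(t)\}=0$. Equivalently,

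$$\Big(\frac1N\sum_{i,j}K_{ij}X_{ij}X_{ij}^T\Big)\{\hat\beta(t)-\beta(t)\}=\hat R(t), \tag{2.2}$$

where

$$\hat R(t)=\frac1N\sum_{i,j}Z_{ij},\qquad Z_{ij}=K_{ij}X_{ij}\{Y_{ij}-X_{ij}^T\beta(t)\}.$$

## 3 Asymptotic Risks of Kernel Estimates

### 3.1 Assumptions and Mean Squared Errors

The first six conditions restate those of HRWY. We read their independence condition as applying to the processes, and their kernel moment as an absolute moment.

**A1.** *The processes $X$ and $\epsilon$ are independent, $E\epsilon(s)=0$ and $\sigma^2(s)<\infty$ for all $s$, and $\rho_\epsilon(t)=\lim_{\Delta\to0}E[\epsilon(t+\Delta)\epsilon(t)]$ exists and is finite.*

**A2.** *$\rho(\cdot)$ is Hölder continuous on $R$, $\rho(t)$ is invertible, and $E|X_{ij}|^4<\infty$.*

**A3.** *$\beta(\cdot)$ is Hölder continuous on $R$.*

**A4.** *$f$ is Hölder continuous on $R$, and $f(t)>0$.*

**A5.** *$K$ is bounded, $\int K=1$, $\int K^2<\infty$ and $\int|u|^\alpha|K(u)|\,du<\infty$, where $\alpha$ is the largest of the three Hölder exponents.*

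**A6.** *$h\to0$ and $nh\to\infty$ as $n\to\infty$.*

By A4, $t$ is interior to the support of $f$. Also $f$ is bounded, as is every uniformly continuous density. Two further conditions are needed.

**A7.** *As $s,s'\to t$:*

- *(a) $\sigma^2(s)\to\sigma^2(t)$;*
- *(b) $E[\epsilon(s)\epsilon(s')]\to\rho_\epsilon(t)$ along $s\ne s'$;*
- *(c) $E[X(s)X^T(s')]\to\rho(t)$;*
- *(d) $E|X(s)|^4$ stays bounded.*

**A8.** *There is an integrable and square integrable function $\Psi$ such that, for all $u$ and all small $h$,*

$$|K(u)|\,\big\{f(t-hu)\,E|\xi(t-hu)|^2\big\}^{1/2}\le\Psi(u).$$

**Remark 3.1.** HRWY use A7(a)–(c) when they evaluate the limits of the terms $EA_1$ and $EA_2$ in their Lemma 1. They use A7(d) when they discard the fourth moments in their (6.6). Condition A8 plays the role of the polynomial bound (6.1) assumed in that lemma. These conditions allow $\rho_\epsilon(t)\ne\sigma^2(t)$, so measurement error is covered. ♠

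**Remark 3.2.** By (2.1) and A1,

$$E|\xi(s)|^2\le2\sigma^2(s)\operatorname{tr}\rho(s)+2|\beta(s)-\beta(t)|^2E|X(s)|^4.$$

Under A1–A7 this is bounded near $t$, so A8 holds with $\Psi=C|K|$ for every compactly supported kernel. The same $\Psi$ works for every kernel in A5 if $f(s)E|\xi(s)|^2$ is bounded. For the Gaussian kernel it suffices that $E|\xi(s)|^2$ be polynomially bounded, with $\Psi(u)=C(1+|u|^b)K(u)$ for large $b$. ♠

Because $\hat\beta(t)$ need not have moments, HRWY define its risk after replacing the matrix in (2.2) by $f(t)\rho(t)$. For a diagonal matrix $\mathbf w$ of nonnegative weights, let $M=f^{-2}(t)\rho^{-1}(t)\,\mathbf w\,\rho^{-1}(t)$. The modified bias and mean squared error are

$$\mathrm B^*(\hat\beta(t))=f^{-1}(t)\rho^{-1}(t)E\hat R(t),\qquad \mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))=E[\hat R^T(t)M\hat R(t)]. \tag{3.1}$$

All results below, like the theorem of HRWY, concern these quantities.

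### 3.2 Asymptotic Risk Representations

Put

$$q=\sum_{i=1}^n\Big(\frac{n_i}{N}\Big)^2,\qquad \tau=\operatorname{tr}\{M\rho(t)\}=f^{-2}(t)\operatorname{tr}\{\mathbf w\rho^{-1}(t)\},$$

$$B=\int K(u)f(t-hu)\,\rho(t-hu)\{\beta(t-hu)-\beta(t)\}\,du,$$

$$\mathrm I_N=B^TMB,\qquad \mathrm{II}_N=(q-N^{-1})\,\rho_\epsilon(t)\,\tau,\qquad \mathrm{III}_N=(Nh)^{-1}\sigma^2(t)\,\tau.$$

These are the three terms of HRWY in matrix form, with the duplicated $N^{-2}$ removed from $\mathrm{II}_N$. Since $\rho(t)$ is positive definite, $\tau>0$ whenever $\mathbf w\neq0$.

**THEOREM 1.** *Under A1 through A8, for all large $n$,*

$$\mathrm B^*(\hat\beta(t))=f^{-1}(t)\rho^{-1}(t)B \tag{3.2}$$

*and*

$$\begin{aligned}\mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))={}&(1-q)\,\mathrm I_N+f^2(t)\,\mathrm{II}_N+f(t)\Big(\int K^2\Big)\mathrm{III}_N\\&+o(q-N^{-1})+o(N^{-1}h^{-1}),\end{aligned} \tag{3.3}$$

*uniformly in $n_1,\ldots,n_n$. If $\mathbf w\ne0$ and $\rho_\epsilon(t)\ne0$, then $\mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))\to0$ if and only if $\max_i n_i/N\to0$. If $\mathbf w=0$ or $\rho_\epsilon(t)=0$, it tends to zero for all choices of the $n_i$.* □

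The proof uses A7 and A8 only to secure finite moments and the limits of three integrals. One is $B$. With $G(s,s')=E[\xi^T(s)M\xi(s')]$, the other two are

$$a_h=\int K^2(u)f(t-hu)\,G(t-hu,t-hu)\,du,$$

$$c_h=\iint K(u)K(v)f(t-hu)f(t-hv)\,G(t-hu,t-hv)\,du\,dv.$$

Their limits cannot be bypassed by any other way of repairing the hypotheses.

**PROPOSITION 1.** *Assume A1 through A6, and $E|Z_{11}|^2<\infty$ for all large $n$. Then (3.3) holds for every choice of the $n_i$ if and only if*

$$a_h\to f(t)\sigma^2(t)\,\tau\int K^2\qquad\text{and}\qquad c_h\to f^2(t)\rho_\epsilon(t)\,\tau. \tag{3.4}$$

□

## 4 Discussion

### 4.1 Necessity of the Corrections

Every example below satisfies A1–A6, and none is needed for the proofs. Take $k=0$, $t=0$ and $\mathbf w=1$. Let $\eta,\eta'$ be standard normal and $U$ uniform on $(0,1)$, independent of each other and drawn afresh for each subject.

Unless stated otherwise, $X\equiv1$, $\beta\equiv0$, $\epsilon\equiv\eta$, $K$ is the indicator of $[-\frac12,\frac12]$, $f$ is a Lipschitz density equal to 1 near 0, and $h$ is small. Then (3.4) reads $a_h\to\sigma^2(0)$ and $c_h\to\rho_\epsilon(0)$. Risks are computed from the identity (5.1) below. Each of Examples 3–6 gives models that violate only the condition named.

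1. *The misprint.* In the default model, $a_h=c_h=1$ and the risk is exactly $q-N^{-1}+(Nh)^{-1}$. Taking equal $n_i$ with $n_ih\to\infty$ shows that $\mathrm{II}_N$ cannot carry a second factor $N^{-2}$.

2. *The restriction $\rho_\epsilon(t)\ne0$.* Let the $\epsilon(s)$ be independent standard normal variables. Then A7 and A8 hold and $c_h=0$. The risk is $(Nh)^{-1}$, which vanishes even if one subject supplies half of the data.

3. *A7(a) and A7(b).* Changing $\epsilon$ at the single point $0$ leaves $a_h=c_h=1$. The choice $\epsilon(0)=\eta+\eta'$ violates (a) and gives $\sigma^2(0)=2$. The choice $\epsilon(0)=\eta'$ violates (b) and gives $\rho_\epsilon(0)=0$. In both cases (3.4) fails.

4. *A7(c).* Let $X(s)=1$ for $s\ge0$ and $X(s)=-1$ for $s<0$. Then $\rho\equiv1$ and $\rho_\epsilon(0)=1$, but $c_h=0$ and the risk is $(Nh)^{-1}$. Both the expansion and the criterion fail.

5. *A7(d).* Let $\beta(s)=|s|^{1/4}$, $X(0)=1$ and $X(s)=1+|s|^{-1/2}1\{U<|s|^{3/2}\}$ for $s\ne0$. For $0<|s|\le1$ we have $\rho(s)=1+2|s|+|s|^{1/2}$ and $E\{X(s)-1\}^2=|s|^{1/2}$. Also $EX^4(s)\sim|s|^{-1/2}$ as $s\to0$. Hence $G(s,s)=\rho(s)+|s|^{1/2}EX^4(s)\to2$ along $s\neq0$, so $a_h\to2$ although $\sigma^2(0)=1$.

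6. *A8.* Let $K$ and $f$ be standard normal densities and $\epsilon(s)=\eta\exp(s^4)$. Given the times, $E\hat R^2(0)$ is at least $N^{-2}K_{11}^2\exp(2t_{11}^4)$. This has infinite expectation, so the risk is infinite for every $h$.

### 4.2 Other Weights and Rough Covariates

Suppose that $\hat R(t)$ is replaced by $\sum_{i,j}\omega_{ij}Z_{ij}$, with nonrandom $\omega_{ij}\ge0$ summing to one, as in the weighting schemes of Zhang and Wang (2016). In the proof of Lemma 1, draw the observations with probabilities $\omega_{ij}$. Then (3.2) and (3.3) hold with $\sum_{i,j}\omega_{ij}^2$ in place of $N^{-1}$ and $\sum_i(\sum_j\omega_{ij})^2$ in place of $q$.

Suppose instead that A7(c) fails but $E[X(s)X^T(s')]$ tends to some matrix $\Gamma$ along $s\ne s'$. Then (5.2) below gives (3.3) with $\operatorname{tr}(M\Gamma)$ in place of $\tau$ in $\mathrm{II}_N$.

## 5 Proofs

We begin with the exact formula for the risk.

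**LEMMA 1.** *If A1 through A5 hold and $E|Z_{11}|^2<\infty$, then $E\hat R(t)=B$ and*

$$\mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))=(1-q)\,B^TMB+(q-N^{-1})\,c_h+N^{-1}h^{-1}a_h. \tag{5.1}$$

□

PROOF: We evaluate expectations by conditioning on the times and writing $t_{ij}=t-hu$, so that $u$ has density $hf(t-hu)$. By (2.1) and A1, $E\xi(s)=\rho(s)\{\beta(s)-\beta(t)\}$. Hence every $Z_{ij}$ has mean $B$, and so does $\hat R(t)$.

Draw $Z$ and $Z'$ from the $N$ vectors $Z_{ij}$, uniformly and with replacement. Given the data, they are independent with mean $\hat R(t)$, so

$$\mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))=E[Z^TMZ'].$$

The chosen indices are independent of the data, and there are three possibilities:

| The two draws are | Probability | Conditional mean of $Z^TMZ'$ |
|---|---|---|
| from different subjects, hence independent | $1-q$ | $B^TMB$ |
| different visits of one subject | $q-N^{-1}$ | $c_h$ |
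| the same visit | $N^{-1}$ | $h^{-1}a_h$ |

Averaging the last column gives (5.1). □

PROOF OF THEOREM 1: By A8, $E|Z_{11}|^2\le h^{-1}\int\Psi^2<\infty$ for small $h$. Thus Lemma 1 applies and gives (3.2).

As $s\to t$, (2.1), A3 and A7(d) give

$$E|\xi(s)-X(s)\epsilon(s)|^2\le|\beta(s)-\beta(t)|^2E|X(s)|^4\to0,$$

while $E|X(s)\epsilon(s)|^2=\sigma^2(s)\operatorname{tr}\rho(s)$ stays bounded. Therefore $E\xi(s)\to0$. By the Cauchy–Schwarz inequality and the independence of $X$ and $\epsilon$,

$$G(s,s')=E[\epsilon(s)\epsilon(s')]\;E[X^T(s)MX(s')]+o(1)\qquad\text{as } s,s'\to t. \tag{5.2}$$

By A7(a)–(c), $G$ thus tends to $\sigma^2(t)\tau$ along $s=s'$ and to $\rho_\epsilon(t)\tau$ along $s\ne s'$.

Since $f$ is bounded, Cauchy–Schwarz and A8 bound the integrands of $B$, $a_h$ and $c_h$ by constant multiples of $\Psi(u)$, $\Psi^2(u)$ and $\Psi(u)\Psi(v)$. The line $u=v$ is a null set, and $f$ is continuous at $t$. Dominated convergence as $h\to0$ therefore gives $B\to0$ and (3.4). Inserting (3.4) into (5.1) proves (3.3). The expansion is uniform because $a_h$ and $c_h$ do not involve the $n_i$.

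Finally, $Nh\ge nh\to\infty$ and $B\to0$, so (3.3) reduces to

$$\mathrm{MSE}^*_{\mathbf w}(\hat\beta(t))=f^2(t)\rho_\epsilon(t)\,\tau\,q+o(1).$$

The remaining assertions follow from

$$\Big(\max_i\frac{n_i}{N}\Big)^2\le q\le\max_i\frac{n_i}{N}.\qquad\square$$

PROOF OF PROPOSITION 1: Let $a$ and $c$ be the two limits named in (3.4). By (5.1), the remainder in (3.3) equals

$$(q-N^{-1})(c_h-c)+N^{-1}h^{-1}(a_h-a),$$

so (3.4) is sufficient. Conversely, the choice $n_i\equiv1$ gives $q=N^{-1}$ and forces $a_h\to a$. The choice $n_i\equiv\lceil1/h\rceil+1$ gives $q-N^{-1}\ge N^{-1}h^{-1}$, and then forces $c_h\to c$. □

## REFERENCES

CHEN, Y. and YAO, W. (2017). Unified inference for sparse and dense longitudinal data in time-varying coefficient models. *Scand. J. Statist.* **44**, 268-284.

HART, J. D. and WEHRLY, T. E. (1986). Kernel regression estimation using repeated measurements data. *J. Amer. Statist. Assoc.* **81**, 1080-1088.

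HASTIE, T. J. and TIBSHIRANI, R. J. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

HOOVER, D. R., RICE, J. A., WU, C. O. and YANG, L.-P. (1996). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. Technical Report 459, Department of Statistics, University of California, Berkeley. Journal version: *Biometrika* **85** (1998), 809-822.

KISH, L. (1965). *Survey Sampling.* Wiley, New York.

PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065-1076.

PATILEA, V. and SAIDI, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

SHIMIZU, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

SIMPSON, E. H. (1949). Measurement of diversity. *Nature* **163**, 688.

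WU, C. O. and CHIANG, C.-T. (2000). Kernel smoothing on varying coefficient models with longitudinal dependent variable. *Statist. Sinica* **10**, 433-456.

WU, C. O., CHIANG, C.-T. and HOOVER, D. R. (1998). Asymptotic confidence regions for kernel smoothing of a varying-coefficient model with longitudinal data. *J. Amer. Statist. Assoc.* **93**, 1388-1402.

ZHANG, X. and WANG, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281-2321.
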